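# Finding the Limits of Proper Decomposition by Relating Focal Loss, Convexity, and the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focal loss is improper, but Komisarenko and Kull showed that for $\gamma>0$ it is a proper loss composed with a bijective calibration map. Their argument uses convexity, which several related losses lack. We determine how far the decomposition extends among smooth decreasing losses that depend only on the probability given to the true class. First, we give a necessary and sufficient condition for each number of classes. With three or more classes, the loss must be convex below $1/2$, and its concavity above $1/2$ is limited by the value of a knapsack problem. Secondly, we derive sharp parameter ranges: the focal loss decomposes exactly when $\gamma\ge-1$, and the inverse focal loss exactly when its exponent is at most $1.6146\ldots$. Thirdly, we show that the knapsack problem is unavoidable. For every $N\ge2$, cross-entropy plus a suitable quadratic decomposes for $N$ classes but not for $N+1$. Deciding whether cross-entropy plus a given univariate polynomial decomposes is coNP-hard.

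## 1 Introduction

Class probabilities produced by neural networks are used to weigh risks and to decide when a case should go to a human. These uses require calibration, which networks trained with cross-entropy often lack on test data [6]. One remedy is to transform the predictions after training, as temperature scaling does. Another is to train with a different loss, such as the focal loss [11].

Komisarenko and Kull [9] connected the two remedies. They wrote the focal loss with $\gamma>0$ as a proper loss applied after a bijection of the probability simplex, the focal calibration map. They then composed this map with temperature scaling to obtain a post-hoc calibration method.

Their experiments already go beyond their theorem. In 7 of the 18 reported settings the selected calibration parameter is negative, and the corresponding loss is not convex. One of their baselines, AdaFocal [5], uses the inverse focal loss [17], which can also be non-convex.

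We therefore ask where the decomposition stops, and whether a test as simple as convexity can locate that point. The paper makes three contributions:

- We characterize, for each number of classes $n$, the losses $\ell(q_y)$ that decompose into a strictly proper loss and a bijection (Proposition 2).
- We find the exact parameter ranges for the focal and inverse focal losses. Both ranges include non-convex losses (Proposition 4).
- We prove lower bounds on any exact test. No fixed number of classes decides the question for all $n$ (Proposition 5). The largest $n$ for which a loss decomposes can encode the coin change problem (Proposition 6). Consequently, recognizing decomposable losses is coNP-hard (Proposition 7).

## 2 Focal loss and its relatives

Let $\Delta^n$ be the closed simplex of distributions on $n\ge2$ classes. We consider losses $L(q,y)=\ell(q_y)$, where $q\in\Delta^n$ is the prediction and $y$ is the true class. The main examples are:

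- the focal loss $\ell(t)=-(1-t)^\gamma\log t$ [11];
- the inverse focal loss $\ell(t)=-(1+t)^\gamma\log t$ with $\gamma\ge0$ [17];
- a PolyLoss, which is $-\log t$ plus a polynomial in $t$ [10].

Logarithms are natural. We call $\ell:[0,1]\to[0,\infty]$ *admissible* if it is continuous, and on $(0,1)$ it is finite and real-analytic with $\ell'<0$.

The conditional risk under the true distribution $p$ is $R(p,q)=\sum_i p_i\ell(q_i)$, with $0\cdot\infty=0$. We say that $\ell$ *decomposes for $n$ classes* if there is a bijection $\pi$ of $\Delta^n$ for which $L^*(p,y)=L(\pi^{-1}(p),y)$ is strictly proper. Equivalently, $R(p,\cdot)$ has exactly one minimizer for every $p$, and every prediction is the minimizer for exactly one $p$.

For $n\ge3$, the only proper admissible loss is cross-entropy, up to scale and shift [16]. Many more losses decompose. Charoenphakdee et al. [3] found the map that recovers $p$ from the focal risk minimizer, and Shah et al. [15] studied that minimizer on countable alphabets. Both works take $\gamma\ge0$.

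Reid and Williamson [13] settled the binary case. Williamson et al. [18] described multiclass proper composite losses through the geometry of the set of loss vectors. The closest result to ours is by Bao and Charoenphakdee [2], who gave a sufficient condition, called calmness, and the general form of the calibration map. Our condition is stated directly in terms of $\ell$ and is also necessary.

Two ideas that we use come from mathematical economics. A quasiconvex sum of functions of separate variables can have one non-convex term if the others compensate for it [4]. Also, the risk tolerances of agents who share a resource add up [19]. In our problem the variables must sum to one, and this constraint produces the knapsack problem.

## 3 Exact conditions for a proper decomposition

### 3.1 Motivation

Suppose that a feature vector occurs equally often with each of two labels, and that we train with the inverse focal loss with $\gamma=2$. Predicting $(0.5,0.5)$ costs about $1.56$ per instance. Predicting $(0.8,0.2)$ or $(0.2,0.8)$ costs only about $1.52$. The optimal prediction is therefore not unique, and the loss does not decompose.

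The focal loss with $\gamma=-0.5$ is also non-convex, since it behaves like $\sqrt{1-t}$ near $t=1$. Nevertheless, we will see that it decomposes for every $n$.

To separate such cases, define on $(0,1)$

$$g=-\frac1{\ell'},\qquad \kappa=\frac{g'}{g}=-\frac{\ell''}{\ell'},\qquad w=\frac1\kappa,$$

with $w=+\infty$ where $\kappa=0$. We call $w$ the *tolerance* of the loss. It is negative exactly where $\ell''<0$. As in [2, 3, 9], the candidate calibration map is

$$\hat p_i(q)=\frac{g(q_i)}{\sum_{j:\,q_j>0}g(q_j)}\qquad\text{for } q_i>0. \tag{1}$$

By convention, $\hat p$ keeps zero coordinates at zero and fixes the vertices of the simplex.

### 3.2 The binary case

The following statement is essentially contained in [13]. We record the form needed later.

**Proposition 1.** *An admissible loss decomposes for two classes if and only if $\ell'(1-t)/\ell'(t)\to0$ as $t\to0$, and $\kappa(t)+\kappa(1-t)\ge0$ on $(0,1)$.*

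*Proof.* See Appendix A.1. ∎

Thus concavity at $t$ must be offset by convexity at $1-t$.

### 3.3 The multiclass case

With more classes, the remaining mass $1-t$ can be split, and the least favourable split decides the outcome.

**Proposition 2.** *Let $n\ge3$. An admissible loss decomposes for $n$ classes if and only if the following three conditions hold.*

*(i) As $t\to0$, we have $\ell'(t)\to-\infty$ and $\ell'(1-t)/\ell'(t)\to0$.*

*(ii) The loss is convex on $(0,1/2]$.*

*(iii) Whenever $\ell''(t)<0$, and $x_1,\dots,x_k>0$ satisfy $k\le n-1$ and $x_1+\dots+x_k=1-t$, we have*

$$w(x_1)+\dots+w(x_k)\le|w(t)|.$$

*In that case the bijection is $\hat p$, and it preserves the order of the coordinates.*

*Proof.* The full proof is in Appendix A.2. Necessity comes from optimality conditions. For sufficiency, we reduce the equation $\hat p(q)=p$ to a strictly monotone equation in one variable. ∎

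Condition (iii) bounds the value of a knapsack with capacity $1-t$ and at most $n-1$ items, where an item of size $x$ has value $w(x)$. The condition becomes stronger as $n$ grows. When (i) and (ii) hold, Proposition 1 shows that (iii) is the exact condition for $n=2$ as well.

Analyticity is used only to exclude arcs on which $\hat p$ is constant. For twice continuously differentiable losses, the same proof gives the same characterization with the absence of such arcs as a fourth condition.

## 4 Implications for focal losses

### 4.1 A test that covers every number of classes

For many losses the knapsack can be bounded by a single comparison.

**Proposition 3.** *Let $\ell$ be admissible and satisfy (i). Suppose that for some $a\ge0$,*

$$\kappa(t)\ge a\,\frac{1-2t}{t(1-t)}\qquad\text{for all } t\in(0,1). \tag{2}$$

*Then $\ell$ decomposes for every number of classes.*

*Proof.* See Appendix A.3. ∎

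The case $a=0$ is convexity in the probability $t$. The case $a=1$ is convexity in the logit $\log\frac t{1-t}$.

### 4.2 Sharp parameter ranges

**Proposition 4.** *Let $n\ge2$.*

*(a) The focal loss decomposes for $n$ classes if and only if $\gamma\ge-1$.*

*(b) The inverse focal loss decomposes for $n$ classes if and only if*

$$\gamma\le\gamma^*=\frac{6+\log2-\sqrt{(6+\log2)^2-36\log2}}{2\log2}=1.6146\ldots$$

*For $\gamma=\gamma^*$, it is strictly concave on the whole interval $(1/2,1)$.*

*Proof.* See Appendix A.4. ∎

Part (a) gives the full range of the decomposition in [9]. It covers the values $-0.5$ and $-0.25$ used there for focal temperature scaling. For these values $g$ is not monotone, yet the calibration map is a bijection and leaves accuracy unchanged.

Part (b) shows that the constant $1/2$ in condition (ii) is optimal. A loss can be concave on the entire upper half of its domain and still decompose for every $n$.

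## 5 Lower bounds for recognizing decomposable losses

### 5.1 Every number of classes matters

The ranges in Proposition 4 do not depend on $n$, and properness of $\ell(q_y)$ is the same condition for all $n\ge3$. One might expect some fixed number of classes to decide decomposability too. This already fails for quadratic corrections to cross-entropy.

**Proposition 5.** *For every $N\ge2$ there is a $\delta\in(0,1/4)$ such that the admissible loss*

$$\ell(t)=-\log t+\left(\delta-\tfrac89\right)(1-t)-\tfrac89(1-t)^2$$

*decomposes for $n$ classes if and only if $n\le N$.*

*Proof.* See Appendix A.5. ∎

Degree two is minimal, since cross-entropy plus a linear function is convex.

### 5.2 Computational hardness

Polynomials of higher degree can encode an arbitrary system of coins. Below, integers are written in binary, and a PolyLoss is given by its full list of rational coefficients.

**Proposition 6.** *Let $Z\ge2$ be an integer and let $\mathcal C\subseteq\{1,\dots,Z\}$ be non-empty. One can construct in polynomial time an admissible PolyLoss of degree at most $4|\mathcal C|+4$ with the following property. For every $n\ge2$, it decomposes for $n$ classes if and only if $Z$ is not a sum of at most $n-1$ elements of $\mathcal C$, with repetitions allowed.*

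*Proof.* The construction in Appendix A.6 gives the tolerance one narrow peak for each coin, with height proportional to the value of the coin. ∎

In other words, this loss decomposes exactly for those $n$ that do not exceed the least number of coins needed to pay $Z$.

**Proposition 7.** *Consider admissible PolyLosses, and let $S$ be the description length of the loss.*

*(a) Deciding whether the loss decomposes for $n$ classes, with $n$ given in unary, is coNP-hard. So is deciding whether it decomposes for all $n$.*

*(b) For each fixed $n$, the question can be decided in time $O_n(S^{c_1n})$, where $c_1$ is an absolute constant.*

*(c) Under the Exponential Time Hypothesis, there is a $c_2>0$ such that for no $n\ge3$ can it be decided in time $O_n(S^{c_2n})$.*

*Proof.* See Appendix A.7. ∎

Convexity is NP-hard to recognize for multivariate polynomials [1]. Here the input is a function of one variable, whose convexity can be checked in polynomial time. Unless P = NP, no polynomial-time test of $\ell$ is both necessary and sufficient for a decomposition with arbitrarily many classes.

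## 6 Discussion and conclusions

We found the exact extent of the decomposition of Komisarenko and Kull among admissible losses. It reaches beyond convex losses, and it covers the negative parameters that their experiments favour in several settings. It does not cover the inverse focal loss with exponent 2.

For the focal and inverse focal families, one inequality in one variable gives the sharp answer. In general the answer depends on the exact number of classes and is coNP-hard to compute. The hard instances have very finely tuned coefficients, so they rule out a simple exact theory but not useful approximate tests.

Our results concern the conditional risk and make no claim about calibration on test data. We have not treated discontinuous losses, or losses that depend on several coordinates of the prediction.

## A Supplementary Material

### A.1 Risk minimizers and the binary case

Let $\ell$ be admissible. An *open face* is the set of distributions with a given support.

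The risk $R(p,\cdot)$ is lower semicontinuous and finite at the uniform prediction, so it has a minimizer $q$ with finite risk. The support of $q$ is contained in that of $p$, since moving mass from a class with $p_j=0$ to one with $p_i>0$ lowers the risk.

Suppose the two supports are equal and $q$ is not a vertex. The first-order condition says that $p_i\ell'(q_i)$ is constant on the support, that is, $p=\hat p(q)$. Since $g\ell''=\kappa$, the second-order condition reads

$$\sum_i\kappa(q_i)v_i^2\ge0\quad\text{whenever}\quad\sum_i v_i=0, \tag{3}$$

with both sums taken over the support.

**Fact 1.** *If $\ell$ decomposes, then the bijection is $\hat p$, it maps each open face onto itself, and (3) holds at every $q$ other than a vertex.*

It suffices to show that the minimizer $q$ for $p$ has the same support as $p$. Suppose its support $A$ is smaller. Then $q$ minimizes $\sum_{i\in A}p_i\ell(q_i)$ among predictions supported within $A$. Hence $q$ is also the minimizer for $p$ conditioned on $A$, which contradicts injectivity.

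**Fact 2.** *If every minimizer for every $p$ has the same support as $p$, and $\hat p$ is injective, then $\ell$ decomposes.*

Indeed, every minimizer then solves $\hat p(q)=p$. So $\hat p$ is a bijection, and $\hat p^{-1}(p)$ is the only minimizer.

To check supports, suppose that a minimizer has $q_j=0<p_j$, and choose $i$ with $q_i>0$. Move mass $x>0$ from class $i$ to class $j$. The derivative of the risk in $x$ is

$$\frac{p_i}{g(q_i-x)}-\frac{p_j}{g(x)}. \tag{4}$$

If (4) is negative for all small $x$, then continuity at $x=0$ contradicts minimality.

**Proof of Proposition 1.** Put $\rho(t)=g(t)/g(1-t)=\ell'(1-t)/\ell'(t)$. This is the ratio $\hat p_1/\hat p_2$ at $(t,1-t)$, and $(\log\rho)'(t)=\kappa(t)+\kappa(1-t)$.

If $\ell$ decomposes, then (3) gives $\kappa(t)+\kappa(1-t)\ge0$. So $\rho$ is non-decreasing. By Fact 1 it takes every positive value, and therefore $\rho(0^+)=0$.

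Conversely, the two conditions make $\rho$ non-decreasing and non-constant. Being analytic, it is strictly increasing, so $\hat p$ is injective. Since $\rho(0^+)=0$, expression (4) with $q_i=1$ is negative for small $x$. Fact 2 completes the proof. ∎

### A.2 The multiclass characterization

**Proof of Proposition 2.**

**Step 1: necessity.** Assume that $\ell$ decomposes. Applying (3) to $q=(t,t,1-2t,0,\dots,0)$ and $v=(1,-1,0)$ gives $\kappa(t)\ge0$ for $t<1/2$. This is (ii).

Let $\kappa(t)<0$ and $q=(t,x_1,\dots,x_k,0,\dots,0)$. Taking $v$ with just two non-zero entries gives $\kappa(x_j)\ge-\kappa(t)>0$. So $W=\sum_jw(x_j)$ is finite and positive. Taking $v=(-W,w(x_1),\dots,w(x_k))$ gives $\kappa(t)W^2+W\ge0$, which is (iii).

By Fact 1 the loss also decomposes for two classes. So $\rho(0^+)=0$, and $g(y)\ge g(1-y)$ for $y\ge1/2$. By (ii), the limit $c=g(0^+)$ exists, and it follows that $g\ge c$ on all of $(0,1)$.

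For $p=(b,b,1-2b,0,\dots,0)$, uniqueness forces the minimizer to have the form $(t,t,1-2t,0,\dots,0)$. Hence

$$\frac{1-2b}{b}=\frac{g(1-2t)}{g(t)}\ge\frac{c}{g(1/2)}.$$

Letting $b\uparrow1/2$ gives $c=0$, which completes (i).

**Step 2: supports and order.** Now assume (i)–(iii). Expression (4) is negative for small $x$, by the first limit in (i) if $q_i<1$ and by the second if $q_i=1$. By Fact 2, it remains to show that $\hat p$ is injective.

By (ii), $g$ is non-decreasing on $(0,1/2]$. By (ii) and the case $k=1$ of (iii), $\rho$ is non-decreasing. Both functions are analytic and, by (i), non-constant. So both are strictly increasing.

Let $0<x<y$ with $x+y\le1$. If $y\le1/2$, then $g(x)<g(y)$. Otherwise $g(x)\le g(1-y)<g(y)$. Thus $\hat p$ preserves the order of the coordinates.

**Step 3: reduction to one variable.** Fix $p$ with support $\{1,\dots,m\}$, where $m\ge2$ and $p_1$ is a largest coordinate. By Step 2, every solution of $\hat p(q)=p$ has $q_j\le1/2$ for $j\ge2$.

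Let $G$ be the inverse of $g$ on $(0,1/2]$. For $0<\mu\le g(1/2)/\max_{j\ge2}p_j$, put

$$x_j(\mu)=G(\mu p_j)\quad(2\le j\le m),\qquad t(\mu)=1-\sum_{j=2}^m x_j(\mu),$$

and keep only those $\mu$ with $t(\mu)>0$. The function $t(\mu)$ is continuous and strictly decreasing, and it tends to 1 as $\mu\to0$. Write $\mu(t)$ for its inverse, and define

$$\Theta(t)=\log g(t)-\log\mu(t).$$

Every solution of $\hat p(q)=p$ has the form $(t,x_2,\dots,x_m)$ with $\Theta(t)=\log p_1$. So it suffices to prove that $\Theta$ is strictly increasing.

**Step 4: monotonicity.** Suppose $\kappa(t)\ge0$. Since $\mu$ is decreasing, the lower right Dini derivative of $\Theta$ at $t$ is at least $\kappa(t)\ge0$.

Suppose instead that $\kappa(t)<0$. Then all $x_j<1/2$, and (iii) shows that all $w(x_j)$ are finite. Hence $g'(x_j)>0$ and $dx_j/d\log\mu=w(x_j)$. By (iii) again,

$$\Theta'(t)=\kappa(t)+\frac1{\sum_jw(x_j)}\ge0.$$

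A continuous function whose lower right Dini derivative is everywhere non-negative is non-decreasing.

**Step 5: strictness.** Suppose that $g(t(\mu))/\mu$ is constant on a non-trivial interval. Take a maximal such interval, and let $\mu_0$ be its left endpoint.

Assume first that $\mu_0>0$. Each $x_j(\mu_0)$ lies in $(0,1/2)$, where $g$ is analytic and strictly increasing. So near that point,

$$g(x)-\mu_0p_j=\xi_j(x)^{d_j},$$

where $d_j$ is odd and $\xi_j$ is an analytic local coordinate. Substitute $\mu=\mu_0+\tau^d$ with $d=\prod_jd_j$. Then $x_j=\xi_j^{-1}(p_j^{1/d_j}\tau^{d/d_j})$ is analytic in $\tau$ near 0, and so is $g(t(\mu))/\mu$. This function is constant for small $\tau>0$, hence also for small $\tau<0$. Since $d$ is odd, this contradicts maximality.

Therefore $\mu_0=0$. As $t\to1$, we then have $g(1-t)\ge g(x_2)=\mu p_2$, which is a fixed positive multiple of $g(t)$. This contradicts the second limit in (i). ∎

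### A.3 The comparison test

**Proof of Proposition 3.** Condition (ii) follows directly from (2). If $a=0$, condition (iii) is empty.

Let $a>0$, and put $w_0(x)=\frac{x(1-x)}{a(1-2x)}$ on $(0,1/2)$. Then $w\le w_0$ there, and $w_0(x)/x$ is increasing. For $t$ and $x_j$ as in (iii), it follows that

$$\sum_jw(x_j)\le\sum_jw_0(x_j)\le w_0(1-t).$$

Finally, (2) gives $0<-\kappa(t)\le1/w_0(1-t)$, that is, $w_0(1-t)\le|w(t)|$. ∎

### A.4 The focal and inverse focal losses

**Proof of Proposition 4(a).** Let $h(t)=-t\log t/(1-t)$. Since $h'(t)=(t-1-\log t)/(1-t)^2>0$, the function $h$ increases from 0 to 1. For $\gamma\ge-1$,

$$-\ell'(t)=\frac{(1-t)^\gamma(1+\gamma h(t))}{t}>0,\qquad \kappa(t)=\frac1t+\frac\gamma{1-t}-\frac{\gamma h'(t)}{1+\gamma h(t)}.$$

So the loss is admissible. As $t\to0$, we have $-\ell'(t)\sim1/t$ and

$$\frac{\ell'(1-t)}{\ell'(t)}\sim t^{1+\gamma}\bigl(1+\gamma h(1-t)\bigr)\to0.$$

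For $\gamma=-1$, it is the second factor that tends to zero. Thus (i) holds.

For $\gamma>0$ the loss is convex [9, Proposition 1], so (2) holds with $a=0$. For $-1\le\gamma\le0$, the formula above gives $\kappa(t)\ge\frac1t-\frac1{1-t}$, which is (2) with $a=1$.

For $\gamma<-1$, the loss tends to infinity at both ends of $(0,1)$. Predictions near a vertex are then worse than the uniform prediction for every label, so they minimize no conditional risk. ∎

**Proof of Proposition 4(b).** Put $r=t/(1+t)\in(0,1/2)$ and $\lambda=-\log t$. Direct differentiation gives

$$-\ell'=\frac{(1+t)^\gamma D}{t},\qquad \ell''=\frac{(1+t)^\gamma U}{t^2},$$

where

$$D=1-\gamma r\lambda,\qquad U=1-2\gamma r+\gamma(\gamma-1)r^2\lambda.$$

At $t=1/2$ we have $9U=\gamma^2\log2-(6+\log2)\gamma+9$. The roots of this quadratic are $\gamma^*$ and $8.04\ldots$.

**Step 1: $\gamma>\gamma^*$.** The prediction $(1/2,1/2,0,\dots,0)$ has finite risk only if $p$ is supported on the first two classes. For $\gamma^*<\gamma\le8$ we have $\ell''(1/2)<0$, so this prediction is not a local minimizer for any such $p$.

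For $\gamma\ge8$, take $t=e^{-\gamma}$. Then $\ell(t)<2\gamma$ and $\ell(1-t)<2$, whereas $\ell(1/2)=1.5^\gamma\log2>2\gamma$. Again the prediction is never optimal, so the loss does not decompose.

**Step 2: $0\le\gamma\le1$.** For all $\gamma\le\gamma^*<5/3$, the bound $r\lambda\le1/e$ gives $D>0$. So the loss is admissible, and it satisfies (i). If $\gamma\le1$, then $U\ge1-\gamma-\gamma(1-\gamma)\ge0$, and Proposition 3 applies with $a=0$.

**Step 3: $1<\gamma\le\gamma^*$.** Put

$$y=\frac{1-2t}{1-t}=\frac{1-3r}{1-2r}.$$

Inequality (2) reads $U/D\ge ay$. In the rest of this proof, primes denote derivatives in $r$. We have $y'=-(1-2r)^{-2}$, $y''=-4(1-2r)^{-3}$, and

$$(r^2\lambda)'=2r\lambda-\frac r{1-r},\qquad (r^2\lambda)''=2\lambda-\frac2{1-r}-\frac1{(1-r)^2}.$$

Define

$$b=-\tfrac19U'\big|_{r=1/3}=\tfrac\gamma9\left(2+(\gamma-1)\left(\tfrac12-\tfrac23\log2\right)\right),\qquad D_0=1-\tfrac\gamma3\log2,\qquad a=\frac b{D_0}.$$

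Then $2\gamma/9\le b<0.38$ and $D_0>0.61$, so $a<0.63$.

We claim that for $1/9\le r<1/2$,

$$-(r^2\lambda)''\le\frac3{(1-r)^2}-2\lambda\le\frac{4}{3(1-2r)^3}.$$

The first inequality is immediate. For $r\le1/5$, the middle expression is at most $75/16-2\log4<2$, while the right one exceeds 2. For $r\ge1/5$, the ratio $(1-r)^2/(1-2r)^3$ is increasing and at least $80/27>9/4$, which suffices.

Since $\gamma-1<2/3$ and $b\ge2\gamma/9$, the claim shows that $U-by$ is convex in $r$ on $[1/9,1/2)$. At $r=1/3$ its derivative is zero and its value is non-negative. Hence $U\ge by$ for all $t\ge1/8$.

The derivative of $r\lambda$ has the sign of the decreasing function $(1-r)\lambda-1$, so $r\lambda$ is unimodal. It equals $\frac13\log2$ at both $t=1/8$ and $t=1/2$. We can now verify (2) on three intervals.

- For $1/8\le t\le1/2$, we have $D\le D_0$ and $y\ge0$. So $U/D\ge by/D\ge ay$.
- For $t\ge1/2$, we have $D\ge D_0$ and $y\le0$. The same two inequalities hold.
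- For $t<1/8$, we have $U-(1-\gamma r)D=\gamma r\bigl((1-r)\lambda-1\bigr)>0$. So $U/D>1-\gamma/9>a\ge ay$.

Proposition 3 now gives the decomposition.

Finally, for $r\ge1/3$ we have $(r^2\lambda)'\le\frac23\log2-\frac12<0$, so $U$ is strictly decreasing there. For $\gamma=\gamma^*$ it vanishes at $r=1/3$. Hence the loss is strictly concave on $(1/2,1)$. ∎

### A.5 Dependence on the number of classes

**Proof of Proposition 5.** For $\delta>0$,

$$-\ell'(t)=\frac{(1-4t/3)^2}{t}+\delta>0,\qquad \ell''(t)=\frac1{t^2}-\frac{16}9.$$

So the loss is admissible, satisfies (i) and (ii), and has $\ell''<0$ exactly on $(3/4,1)$. Its tolerance is $w=\alpha+\delta\beta$, where

$$\alpha(t)=\frac{t(3-4t)}{3+4t},\qquad \beta(t)=\frac{9t^2}{9-16t^2}.$$

On $[0,1/4]$ we have $\alpha''\le-9/4$ and $0<\beta''<4$. So for $\delta\le1/2$, the function $w$ is strictly concave there, with $w(0)=0$. The largest value of $\sum_jw(x_j)$ over at most $k$ parts with sum $s\in(0,1/4]$ is therefore $kw(s/k)$. This value is strictly increasing in $k$.

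Put $k=N-1$ and $x=(1-t)/k$. For $\delta\le1/2$, condition (iii) for $N$ classes becomes

$$\delta\ge F(t):=\frac{k\alpha(x)+\alpha(t)}{-\beta(t)-k\beta(x)}\qquad\text{for all } t\in(3/4,1).$$

The denominator is at least $9/7-9/128>1$, and the numerator is less than $1/4$. As $t\downarrow3/4$, $F$ tends to zero through positive values. Near $t=1$ it is negative. So $F$ attains a maximum in $(0,1/4)$, and we take $\delta$ to be this maximum.

Then (iii) holds for $N$ classes, with equality at some $t$. At that $t$, splitting $1-t$ into $k+1$ equal parts violates the inequality. So (iii) fails for every $n>N$. ∎

### A.6 Encoding a system of coins

**Proof of Proposition 6.**

**Step 1: construction.** Put $u=1/(4Z)\le1/8$ and $V=1/4-u/2$. The *coin nodes* are the points $cu$ with $c\in\mathcal C$. Let $\mathcal A$ consist of the coin nodes and the point $3/4$. Define

$$Q(t)=\prod_{a\in\mathcal A}\left(1-\frac{t^2}{a^2}\right),\qquad f(t)=1+\int_t^1\frac{Q(s)^2}{s^2}\,ds.$$

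Since $Q$ is even and $Q(0)=1$, the function $f$ is $1/t$ plus a rational polynomial. Also $f\ge1$ on $(0,1]$.

Let $P$ be the interpolating polynomial with $P(a)=f(a)/a$ at each coin node and $P(3/4)=-f(3/4)/V$. Note that $|P|\ge1$ at every node.

Choose an integer $K\ge(2/u)^{2|\mathcal C|}$ that bounds $|P|$, $|P'|$ and $tf(t)$ on $(0,1]$, and $|f'|$ on $[u/2,1]$. Summing absolute values of coefficients gives such a $K$ in polynomial time. Put

$$\eta=K^{-4},\qquad \varepsilon=K^{-13},\qquad \theta=4K^{-3}.$$

Then $\eta\le u^4$ and $\theta<u/2$. Define the loss by

$$\ell''(t)=\frac{Q(t)^2}{t^2}+\varepsilon P(t),\qquad \ell'(1)=-1,\qquad \ell(1)=0.$$

This is a PolyLoss of the stated degree, computable in polynomial time. Since $|-\ell'-f|\le\varepsilon K<1$, it is admissible and satisfies (i).

**Step 2: tolerance away from the nodes.** We have $|1-t^2/a^2|\ge|t-a|$ for each node $a$. All nodes except a nearest one are at distance at least $u/2$ from $t$. Hence $Q(t)^2\ge\operatorname{dist}(t,\mathcal A)^2/K$.

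If $\operatorname{dist}(t,\mathcal A)\ge\eta$, it follows that $t^2\ell''(t)\ge K^{-9}-K^{-12}\ge K^{-9}/2$. Also $-t^2\ell'(t)\le2Kt$. Therefore

$$0<\varepsilon w(t)\le\theta t. \tag{5}$$

**Step 3: tolerance near the nodes.** Let $|t-a|<\eta$ for a node $a$. Then $|P(t)-P(a)|\le K^{-3}$ and $|-\ell'(t)-f(a)|\le2K^{-3}$. So $P(t)$ has the sign of $P(a)$, and

$$(1-\theta)\frac{f(a)}{|P(a)|}\le\frac{-\ell'(t)}{|P(t)|}\le(1+\theta)\frac{f(a)}{|P(a)|}.$$

Moreover, $\ell''(t)\ge\varepsilon P(t)$, with equality at $t=a$. For a coin node, this gives

$$0<\varepsilon w(t)\le(1+\theta)a,\qquad \varepsilon w(a)\ge(1-\theta)a. \tag{6}$$

Thus $\ell''$ can be negative only within $\eta$ of $3/4$, and (ii) holds. For the node $3/4$, we get $\ell''(3/4)<0$ and

$$\varepsilon|w(t)|\ge(1-\theta)V\ \text{ whenever }\ell''(t)<0,\qquad \varepsilon|w(3/4)|\le(1+\theta)V. \tag{7}$$

**Step 4: $Z$ is a sum of at most $n-1$ coins.** The corresponding nodes $x_j$ sum to $Zu=1/4$. By (6) and (7),

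$$\varepsilon\sum_jw(x_j)\ge\frac{1-\theta}4>(1+\theta)V\ge\varepsilon|w(3/4)|.$$

So (iii) fails at $t=3/4$.

**Step 5: $Z$ is not such a sum.** Let $t$ and $x_1,\dots,x_k$ be as in (iii). Then $\sum_jx_j\le1/4+\eta$. For each $x_j$ within $\eta$ of a coin node, record that node, and let $Y$ be the sum of the recorded nodes.

Each such $x_j$ is at least $1-u^3$ times its node. Therefore

$$Y\le\frac{1/4+u^4}{1-u^3}<\frac14+u.$$

Both $Y$ and $1/4$ are multiples of $u$, and $Y\ne1/4$ by assumption. So $Y\le1/4-u$. Now (5), (6) and (7) give

$$\varepsilon\sum_jw(x_j)\le(1+\theta)\left(\frac14-u\right)+\frac\theta2<(1-\theta)V\le\varepsilon|w(t)|.$$

So (iii) holds, and the loss decomposes. ∎

### A.7 Complexity of the recognition problem

**Proof of Proposition 7.** SUBSET SUM asks whether some subset of the positive integers $b_1,\dots,b_m$ has sum $B$. It is NP-complete [8]. We turn it into a coin problem with a standard digit construction (compare [12]).

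Let $2\le k\le m$. Split the numbers into $k$ groups of size at most $\lceil m/k\rceil$, and put $M=1+k(B+\sum_ib_i)$. For each group $i\in\{1,\dots,k\}$ and each of its subset sums $\sigma$, including zero, create the coin $M^{k+1}+M^i+\sigma$. Let

$$Z=kM^{k+1}+M^k+\dots+M+B.$$

Since $Z<(k+1)M^{k+1}$, any payment of $Z$ uses at most $k$ coins. So no carries occur in base $M$. Comparing digits shows that a payment consists of one coin from each group, with subset sums adding up to $B$.

By Proposition 6, the following are therefore equivalent:

- the SUBSET SUM instance has no solution;
- the resulting loss decomposes for $k+1$ classes;
- the resulting loss decomposes for all $n$.

**Part (a).** Take $k=m$. There are $2m$ coins, so the reduction runs in polynomial time.

**Part (b).** An admissible PolyLoss always satisfies (i). By Appendices A.1 and A.2, it decomposes if and only if (3) holds on the open faces with $2,\dots,n$ classes.

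Introduce variables $\kappa_i$ constrained by the polynomial equations $-q_i^2\ell'(q_i)\kappa_i=q_i^2\ell''(q_i)$. A violation of (3) is then an existential sentence over the reals with at most $3n$ variables and $O(n)$ polynomials of degree $O(S)$. An existential sentence with $\nu$ variables and $s$ polynomials of degree at most $d$ can be decided in time $(sd)^{O(\nu)}$ times a polynomial in the coefficient length [14]. This gives the bound.

**Part (c).** Under the Exponential Time Hypothesis, there is a $c>0$ such that SUBSET SUM instances of length $I$ cannot be solved in time $2^{cm}I^{O(1)}$. This follows from the sparsification lemma [7] and the textbook reduction from 3-SAT.

Fix $n\ge3$ and take $k=n-1$. The reduction has running time and output length $O_n\bigl((2^{m/k}I)^{c_0}\bigr)$ for an absolute constant $c_0$. Suppose the question for $n$ classes can be decided in time $O_n(S^{c_2n})$.

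If $k\ge c_0/c$ and $c_2\le c/(2c_0)$, then SUBSET SUM can be solved in time $2^{cm}I^{O(1)}$, a contradiction.

For the finitely many remaining $n$, decrease $c_2$ so that $c_2n<1$. The algorithm would then have to answer without reading its whole input. This is impossible: take the loss $-\log t$ with a long list of zero coefficients, so that the coefficient of some $t^j$ with $j\ge8$ is left unread. Changing that coefficient to $-1$, with the constant term equal to 1 in both inputs, gives an admissible loss with

$$\kappa(t)=\frac{1-j(j-1)t^j}{t(1+jt^j)}.$$

At $t=j^{-1/j}$ we have $\kappa(t)=-(j-2)/(2t)$, while $\kappa(1-t)\le1/(1-t)\sim j/\log j$. A sublinear algorithm leaves such coefficients unread for arbitrarily large $j$. For large $j$ the modified loss violates Proposition 1, so it decomposes for no $n$, whereas the original loss decomposes for all $n$. ∎
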